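# Randomly Initialized Transformers Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Known quadratic lower bounds for Transformers use weights and inputs chosen by an adversary. We show that the quadratic barrier persists when the weights and tokens are independent Gaussians, even if each output token need only be computed to relative error $1/3$.

We study post-normalization Transformers with context length $n$, head dimension $n^{\gamma}$, the standard temperature, and residual gains for which the tokens remain nearly orthogonal. Their complexity changes at logarithmic depth. For depth at most $c\log n$, the output can be approximated without computing Attention at all. For depth $\omega(\log n)$, constant-error approximation requires $n^{2-o(1)}$ time under the worst-case Orthogonal Vectors Hypothesis.

The underlying reduction is unconditional. At polylogarithmic depth, it converts a truly subquadratic approximation of random Transformers into a truly subquadratic algorithm for high-precision Attention on worst-case inputs. The main idea is to use the later layers of the network to amplify the error in a guess for the first layer.

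## 1 Introduction

Attention [VSP+17] is the part of a Transformer whose cost is quadratic in the context length $n$. For $Q,K,V\in\mathbb R^{n\times d}$, write $\mathrm{Attention}(Q,K,V)=PV$, where $P$ is the row-wise softmax of $QK^\top$.

**Definition 1.1** ($\mathsf{AttC}(n,d,B,\varepsilon)$). Given $Q,K,V\in[-B,B]^{n\times d}$, compute every entry of $\mathrm{Attention}(Q,K,V)$ to additive error $\varepsilon$.

Alman and Song [AS23] found the entry size at which this problem becomes conditionally hard in logarithmic dimension. Gupta, Huang, Saha, Xu and Ye [GHSXY25] studied it at arbitrary temperature and asked for the complexity of a full Transformer. Saha, Xu, Ye and Yu [SXYY26] answered that question in the worst case.

These lower bounds build a network whose scores encode a hard combinatorial problem. They leave open that almost every network is easy, particularly when a rough answer is enough.

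> *Question 1: Can a typical Transformer be approximated to constant error in truly subquadratic time?*

We take "typical" to mean randomly initialized. For row vectors in $\mathbb R^w$, use the normalized inner product $\langle x,y\rangle=x\cdot y/w$ and its norm $\|x\|$. Let $\mathrm N(x)=x/\|x\|$ be RMS normalization, applied to matrices row by row.

**Definition 1.2** (Random Transformer). Fix $0<\gamma<1/2$, a gain $\alpha>0$, and an activation $\phi$. The head dimension is $d=\lceil n^\gamma\rceil$ and the width is $w=4d$. The input $X\in\mathbb R^{n\times w}$ has independent standard Gaussian entries. Each of $L$ blocks applies two sublayers:

$$
\begin{aligned}
X&\leftarrow \mathrm N\Big(X+\alpha\,\mathrm{Attention}\big(XW_Q/\sqrt d,\;XW_K,\;XW_V\big)W_O\Big),\\
X&\leftarrow \mathrm N\Big(X+\big(\phi(XW_1)\odot XW_2\big)W_3\Big).
\end{aligned}
$$

Here $W_Q,W_K,W_V\in\mathbb R^{w\times d}$, $W_O\in\mathbb R^{d\times w}$, and $W_1,W_2,W_3\in\mathbb R^{w\times w}$. Every block has its own weights. All entries are independent, and a matrix with $r$ rows has entries $N(0,1/r)$.

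The second line is the gated feed-forward sublayer of [Sha20]. We assume that $\phi$ is nonconstant and Lipschitz, and that $\phi'$ has bounded variation. This covers ReLU, GELU and SiLU. We also assume, for $G\sim N(0,1)$, that

$$
(1+\alpha^2)\big(1+(\mathbb E\,\phi(G))^2\big)<1+\mathbb E\,\phi(G)^2. \tag{1}
$$

Condition (1) says that the feed-forward sublayer separates nearly orthogonal tokens faster than Attention aligns them. It holds for every such $\phi$ when $\alpha$ is a small enough constant. For ReLU it reads $\alpha^2<(\pi-1)/(2\pi+1)$, which allows $\alpha=1/2$.

**Definition 1.3** (Random Transformer Computation, $\mathsf{RTC}(n,L)$). Given $X$ and all the weights, output vectors $\hat x_1,\dots,\hat x_n$, each within distance $1/3$ of the corresponding output row. The algorithm must succeed with probability $0.999$ over the tokens, the weights and its own coins.

The output rows have norm one, so the zero matrix already achieves error $1$. Shallow networks are easy to approximate.

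**Theorem 1.4.** There is $c>0$ such that, for $L\le c\log n$, $\mathsf{RTC}(n,L)$ can be solved with $O(Lnd^2)$ arithmetic operations, even with error $o(1)$.

Our main result shows that this range of depths is optimal up to a constant factor.

**Theorem 1.5.** Assume the Orthogonal Vectors ($\mathsf{OV}$) Hypothesis. For every $\delta>0$ there is $C$ such that, for $C\log n\le L\le n^{o(1)}$, no algorithm solves $\mathsf{RTC}(n,L)$ in $O(n^{2-\delta})$ time.

It follows from an unconditional reduction, which gets stronger as the depth grows.

**Theorem 1.6.** There is $C=C(\alpha,\phi,\gamma)$ with the following property. Let $C\log n\le L\le n^{o(1)}$ and $0<\delta\le1/2$. Suppose $\mathsf{RTC}(n,L)$ can be solved in $O(n^{2-\delta})$ time. Then, for $N=n^2$, the following worst-case problems have randomized algorithms running in $N^{2-\delta/4+o(1)}$ time:

1. $\mathsf{OV}$ on $N$ vectors of dimension at most $L/C$;
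2. $\mathsf{AttC}(N,k,B,\varepsilon)$, whenever $B\ge1\ge\varepsilon$ and $kB^2+\log(N/\varepsilon)\le L/(C\log n)$.

| Depth $L$ | Upper bound | Lower bound |
|---|---|---|
| $L\le c\log n$ | $nd^2$ (Theorem 1.4) | $nd$ (output size) |
| $\omega(\log n)\le L\le n^{o(1)}$ | $n^2d$ (direct evaluation) | $n^{2}$ (Theorem 1.5) |

*Table 1: The complexity of $\mathsf{RTC}$, up to $n^{o(1)}$ factors. For $\gamma\le0.17$, rectangular matrix multiplication [Cop82] lowers the second upper bound to $n^2$.*

**Scope.** The results concern the network as a function of real inputs. The lower bound uses its sensitivity to the low-order digits of those inputs, so it does not cover weights rounded to a fixed number of bits. It also uses that every token must be approximated and that $w>3d$.

### 1.1 Technical Overview

The usual route to average-case hardness is extrapolation. One moves a random input slightly toward a worst-case input, evaluates at several points on the way, and extends the resulting curve. This needs very accurate evaluations. Our task is to obtain them from an algorithm with error $1/3$.

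**Amplifying Small Differences.** We prove that each random block multiplies a small change in a token by a constant $\lambda>1$. If only $n^{1-\eta}$ tokens are changed, these changes barely interact, although every block contains Attention. A change of size $\lambda^{-L}$ in one token after the first sublayer therefore appears as a constant change in that token's output.

**Testing a Guess.** We cannot invert the later blocks, since they contain Attention computations of their own. Instead, we compare two runs that share them.

Let $o_i$ be the first coordinate of the first Attention output for token $i$, and let $t_i$ be a guess for it. Choose a direction $u$ annihilated by the first block's $W_Q,W_K,W_V$. Add $\tau u$ to the first row of $W_O$, and subtract $\alpha\tau t_iu$ from token $i$. Before normalization, the first sublayer's output changes by exactly

$$\alpha\tau(o_i-t_i)\,u.$$

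The two final outputs for token $i$ are close when the guess is good and nearly orthogonal when it is bad. Error $1/3$ is enough to tell these cases apart. A few such tests halve the uncertainty in every $o_i$. We then double $\tau$ and repeat. This gives $\Omega(L)$ bits of precision with only $L\cdot\mathrm{polylog}(n)$ calls.

**Reaching the Worst Case.** The test needs the values of all but $n^{1-\eta}$ tokens to be known already. We arrange this by surrounding small batches of a large instance with the same padding tokens. The work for the padding is then shared among all pairs of batches.

**Outline.** Section 3 analyzes the network and proves Theorem 1.4. Section 4 converts constant error into high precision. Section 5 proves Theorems 1.5 and 1.6.

### 1.2 Related Work

**Worst-Case Attention.** Quadratic lower bounds for one head appear in [KWH23, AS23, GHSXY25]. They have been extended to every superconstant dimension [SXY26] and to coarse approximation [HAP+26]. Huang and Chen [HC26] give faster algorithms in fixed dimension. The closest result to ours is the $LHn^{2-o(1)}$ bound of [SXYY26] for $L$ layers of $H$ heads. It tracks the number of heads, which ours does not. All of these lower bounds use specially constructed inputs.

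**Worst-Case to Average-Case Reductions.** Our extrapolation step follows Lipton [Lip91] and its Gaussian version in [AA13]. Taylor truncation and noise-tolerant Berlekamp–Welch decoding were used for this purpose in [BFNV19, BFLL21]. Ball, Rosen, Sabin and Vasudevan [BRSV17] brought such reductions to fine-grained complexity. These arguments need exact or very accurate answers. The new step here is the passage from constant error to high precision, whose role resembles that of a hard-core bit theorem [GL89].

**Signal Propagation.** The exponential separation of nearby inputs in random networks was studied in [PLR+16], and correlation maps were developed in [DFS16]. Cowsik, Nebabu, Qi and Ganguli [CNQG24] describe ordered and chaotic phases for Transformers. Section 3 proves the finite-width, token-by-token form of this behavior that our reduction needs.

## 2 Preliminaries

Constants may depend on $\alpha,\phi,\gamma$. The depth $L\le n^{o(1)}$ is efficiently computable, and $n$ is sufficiently large. Fix a constant $0<\eta\le\gamma/4$ and put

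$$\zeta=n^{-\eta}.$$

Algorithms read $n^{o(1)}$ bits of each real input. We describe the reductions with exact arithmetic and Gaussian sampling. Their magnitudes and inverse tolerances are at most $2^{n^{o(1)}}$, so $n^{o(1)}$-bit arithmetic suffices to run them.

**Fine-Grained Complexity Hypothesis.** The $\mathsf{OV}$ problem asks whether two lists of $N$ vectors in $\{0,1\}^k$ contain an orthogonal pair, with one vector from each list.

**Hypothesis 2.1** ($\mathsf{OV}$ Hypothesis). For every $\delta>0$ there is $c$ such that no randomized algorithm solves $\mathsf{OV}$ in dimension $c\log N$ in $O(N^{2-\delta})$ time.

This hypothesis was originally motivated by SETH [Wil05]. In view of the recent subexponential algorithms for 3-SAT (see [MIT26]), we do not assume SETH. We know of no refutation of Hypothesis 2.1, and Theorem 1.6 does not depend on it.

**Concentration.** Each estimate below fails with probability $O(n^{-10})$. One run of the network uses $n^{2+o(1)}$ of them, so all hold together with probability $1-o(1)$. We take these union bounds without further comment.

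- **(G1)** For fixed $x,y$, we have $|xW_Q\cdot yW_K|/\sqrt d=O(\|x\|\|y\|\sqrt{\log n})$. The same holds when the dot product is restricted to a fixed set of coordinates.
- **(G2)** Let $(A_j,B_j)_{j\le r}$, with $r\in\{d,w\}$, be i.i.d. pairs with subexponential tails of constant scale. Then $r^{-1}\sum_jA_jB_j=\mathbb E A_1B_1+o(\zeta)$.
- **(G3)** For fixed $x,y,\bar x,\bar y$ of norm $O(1)$, and $M=W_3$ or $M=W_VW_O$,
$$\langle x+\bar xM,\;y+\bar yM\rangle=\langle x,y\rangle+\langle\bar x,\bar y\rangle+o(\zeta).$$

For (G1), condition on $yW_K$ and use the Gaussian tail bound. For (G2), truncate at $\log^2n$ and apply Hoeffding's inequality. For (G3), apply (G2) once per weight matrix; the cross terms are conditionally Gaussian with variance $O(1/w)$.

**The Correlation Map.** For standard Gaussians $G,G'$ with correlation $c$, let $\psi(c)=\mathbb E\,\phi(G)\phi(G')$. The Hermite expansion shows that $\psi$ is a power series with nonnegative coefficients and that $\psi'(c)=\mathbb E\,\phi'(G)\phi'(G')$; see [DFS16]. Define

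$$
g(c)=\frac{c+c\,\psi(c)}{1+\psi(1)},\qquad h(\Delta)=2-2g(1-\Delta/2),\qquad \lambda^2=g'(1)=1+\frac{\mathbb E\,\phi'(G)^2}{1+\psi(1)}>1.
$$

Thus $g$ is a convex combination of $c,c^2,c^3,\dots$, and condition (1) says that $(1+\alpha^2)g'(0)<1$. Write $h^L$ for the $L$-fold iterate of $h$.

**Lemma 2.2.** The map $h$ is $\lambda^2$-Lipschitz on $[0,4]$, and $h(0)=0$. There is a constant integer $\kappa\ge1$ such that $h^L(\Delta)\ge1.96$ whenever $\kappa^2\lambda^{-2L}\le\Delta\le2$.

*Proof.* The first statement follows from $g(1)=1$ and $|g'|\le g'(1)$ on $[-1,1]$.

For $c\ge0$, any fixed number lies between $G$ and $G'$ with probability $O(\sqrt{1-c})$. Since $\phi'$ is bounded and has bounded variation,

$$\psi'(1)-\psi'(c)=\tfrac12\,\mathbb E\big(\phi'(G)-\phi'(G')\big)^2=O(\sqrt{1-c}).$$

Hence $h(\Delta)\ge\lambda^2\Delta\,(1-O(\sqrt\Delta))$.

On $[0,2]$, the map $h$ is an increasing concave bijection, and $h(\Delta)>\Delta$ in the interior. Let $t_0=1.96$ and $t_{j+1}=h^{-1}(t_j)$. Concavity gives $t_j/t_{j+1}\ge t_0/t_1>1$, so $\sum_j\sqrt{t_j}<\infty$. Multiplying the inequalities $t_j/t_{j+1}\ge\lambda^2(1-O(\sqrt{t_{j+1}}))$ over all large $j$ gives $t_L=O(\lambda^{-2L})$. The claim follows by monotonicity. ∎

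## 3 Signal Propagation and Fast Approximation for Small Depth

We follow two runs of the network with the same weights. Fix a set of tokens $S\subseteq[n]$ with $|S|\le n^{1-\eta}$.

**Definition 3.1.** A *state* is a list of $n$ unit vectors. Given states $(x_i)$, $(x_i')$ and a *scale* $\sigma>0$, put

$$z_i=(x_i'-x_i)/\sigma,\qquad \Delta_i=\|x_i'-x_i\|^2.$$

The *vectors of token $i$* are $x_i,x_i',z_i$. The *overlap* $\rho$ is the largest absolute inner product between a vector of token $i$ and a vector of token $j$, over all $i\ne j$ that are not both in $S$.

### 3.1 One Sublayer

In this subsection the two states are fixed and the sublayer's weights are random. Write $p_i,p_i'$ for its outputs before normalization, and $\tilde z_i=(p_i'-p_i)/\sigma$. A superscript $+$ marks quantities after normalization, at the same scale $\sigma$.

**Lemma 3.2** (Normalization). Suppose that for every $i$,

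$$\|p_i\|^2,\ \|p_i'\|^2=1+O(\zeta),\qquad \|\tilde z_i\|=O(1),\qquad \langle\tilde z_i,\,p_i+p_i'\rangle=O(\zeta).$$

Then normalization multiplies the overlap by at most $1+O(\zeta)$, and $\|z_i^+\|^2=\|\tilde z_i\|^2+O(\zeta)$.

*Proof.* The last hypothesis says that $\|p_i'\|^2-\|p_i\|^2=O(\sigma\zeta)$. Therefore

$$z_i^+=\frac{\tilde z_i}{\|p_i'\|}+\frac1\sigma\Big(\frac1{\|p_i'\|}-\frac1{\|p_i\|}\Big)p_i=(1+O(\zeta))\,\tilde z_i+O(\zeta)\,p_i.$$

The vectors $p_i$ and $p_i'$ are rescaled by $1+O(\zeta)$. Both claims follow. ∎

**Lemma 3.3** (Attention sublayer). Suppose $\rho\le\zeta$ and $\|z_i\|\le2/\log n$ for all $i$. Then

$$\rho^+\le(1+\alpha^2)\rho+o(\zeta),\qquad \Delta_i^+=\Delta_i+O(\zeta\sigma^2),\qquad \|x_i^+-x_i\|=O(\sqrt\zeta).$$

*Proof.* Let $P,P'$ be the two softmax matrices. By (G1), all scores are $O(\sqrt{\log n})$. Corresponding scores differ by

$$\sigma\,\big(z_iW_Q\cdot x_j'W_K+x_iW_Q\cdot z_jW_K\big)/\sqrt d=O\big(\sigma/\sqrt{\log n}\big).$$

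On the segment between the two score vectors of a row, every softmax entry is at most $n^{-1+o(1)}$. Its logarithmic derivative along the segment is at most twice the largest score difference. Hence

$$|P'_{ij}-P_{ij}|\le\sigma n^{-1+o(1)},\qquad \sum_j|P'_{ij}-P_{ij}|=o(\sigma).$$

Define the averaged vectors

$$\bar x_i=\sum_jP_{ij}x_j,\qquad \bar x_i'=\sum_jP'_{ij}x_j',\qquad \bar z_i=\frac{\bar x_i'-\bar x_i}{\sigma}=\sum_jP'_{ij}z_j+\sum_j\frac{P'_{ij}-P_{ij}}{\sigma}\,x_j.$$

Each is a combination of token vectors with total absolute weight at most $1+o(1)$, and weight at most $n^{-1+o(1)}$ on any one token.

Expand the inner product of any two averaged vectors. Terms whose two tokens coincide or both lie in $S$ have total weight $n^{-1+o(1)}+n^{-2\eta+o(1)}=o(\zeta)$. Every other term involves an inner product of size at most $\rho$. So any two averaged vectors, including two for the same token, have inner product at most $\rho+o(\zeta)$ in absolute value.

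The vectors $p_i,p_i',\tilde z_i$ have the form $y+\alpha\bar yW_VW_O$ with $y=x_i,x_i',z_i$, respectively. The averaged vectors do not depend on $W_V$ or $W_O$. By (G3), each inner product between token vectors therefore changes by at most $\alpha^2\rho+o(\zeta)$, and $\|p_i-x_i\|^2=O(\zeta)$. Since $\langle z_i,x_i+x_i'\rangle=0$, Lemma 3.2 applies and gives the result. ∎

**Lemma 3.4** (Feed-forward sublayer). Suppose $\|z_i\|\le2$ for all $i$. Then $\Delta_i^+=h(\Delta_i)+O(\zeta\sigma^2)$. If also $\rho\le\zeta$, then $\rho^+\le g'(0)\rho+o(\zeta)$.

*Proof.* Let $H(x)=\phi(xW_1)\odot xW_2$. For unit vectors $x,y$ with $c=\langle x,y\rangle$, we have $\mathbb E\langle H(x),H(y)\rangle=c\,\psi(c)$. Since $\phi$ is Lipschitz, coordinate by coordinate,

$$|H(x_i')-H(x_i)|/\sigma=O\big(|z_iW_1|\,|x_i'W_2|+(1+|x_iW_1|)\,|z_iW_2|\big).$$

So $H(x_i)$, $H(x_i')$ and their divided difference all have subexponential coordinates of constant scale, however small $\sigma$ is.

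Divide the outputs by $\sqrt{1+\psi(1)}$, which does not affect their normalization. By (G2) and (G3), the inner products among the vectors $p_i,p_i',\tilde z_i$ equal the corresponding values and divided differences of $g(\langle\cdot,\cdot\rangle)$, up to $o(\zeta)$. In particular,

$$\|p_i\|^2,\ \|p_i'\|^2=1+o(\zeta),\qquad \|\tilde z_i\|^2=h(\Delta_i)/\sigma^2+o(\zeta),\qquad \langle\tilde z_i,p_i+p_i'\rangle=o(\zeta).$$

Lemma 3.2 gives the first claim.

For the second, take $i\ne j$ not both in $S$, and let $c(s,t)=\langle x_i+s\sigma z_i,\;x_j+t\sigma z_j\rangle$ on $[0,1]^2$. Each of

$$|c|,\qquad |\partial_sc|/\sigma,\qquad |\partial_tc|/\sigma,\qquad |\partial_s\partial_tc|/\sigma^2$$

is at most $\rho$. The function $g$ is smooth near zero and $g(0)=0$. By the chain rule, the same four quantities for $g(c(s,t))$ are at most $g'(0)\rho+O(\rho^2)$. Integrating bounds all the values and divided differences in question. Apply Lemma 3.2 once more. ∎

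### 3.2 The Whole Network

**Lemma 3.5** (Amplification). Let two fixed states enter the first feed-forward sublayer. Suppose their overlap at scale $\sigma_0=\lambda^{-L}\log^2n$ is at most $\zeta$, and $\sqrt{\Delta_i}\le\lambda^{-L}\log n$ for every $i$. With probability $1-o(1)$ over the remaining weights, the two final outputs of every token $i$ have squared distance

$$h^L(\Delta_i)+o(1).$$

Moreover, the hypotheses of Lemma 3.3 hold at every later Attention sublayer.

*Proof.* After $\ell$ feed-forward sublayers, use the scale $\sigma_\ell=\lambda^\ell\sigma_0$. We show by induction that the overlap stays at most $\zeta$ and that the squared distance for token $i$ is

$$h^\ell(\Delta_i)+O(\ell\zeta\sigma_\ell^2). \tag{2}$$

By Lemma 2.2, (2) gives $\|z_i\|^2\le\log^{-2}n+O(L\zeta)\le4\log^{-2}n$. So Lemmas 3.3 and 3.4 apply at the next sublayer.

Increasing the scale cannot increase the overlap. A feed-forward sublayer therefore reduces an overlap of at most $\zeta$ to at most $(g'(0)+o(1))\zeta$. The following Attention sublayer raises it to at most $((1+\alpha^2)g'(0)+o(1))\zeta$, which is less than $\zeta$ by (1).

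Each sublayer adds $O(\zeta\sigma_\ell^2)$ to the error in (2). A feed-forward sublayer also multiplies the earlier error by at most $\lambda^2$, which matches the growth of $\sigma_\ell^2$. This proves (2). The final error is $O(L\zeta\log^4n)=o(1)$. ∎

It remains to describe the first Attention sublayer. From now on, $W=[W_Q\mid W_K\mid W_V]$ and $W_O$ refer to this sublayer. Let $p_i$ be its output before normalization and let $s_{ij}$ be its scores. Since $w>3d$, we can fix a unit vector $u$, depending only on $W$, with $uW=0$.

Call an input *regular* if all entries of $XW$ have magnitude at most $\log n$ and, for all $i,j$,

$$|s_{ij}|\le\log^{2/3}n,\qquad \big|\langle p_i,p_j\rangle-\mathbf 1[i=j]\big|\le\zeta/10,\qquad |\langle p_i,u\rangle|\le\zeta/10,\qquad \|p_i-x_i\|^2\le\zeta.$$

**Lemma 3.6.** The input is regular with probability $1-o(1)$.

*Proof.* By (G2), $\langle x_i,x_j\rangle=\mathbf 1[i=j]+o(\zeta)$. Gaussian tails and (G1) then bound the entries and the scores. The expansion in Lemma 3.3 gives $\langle\bar x_i,\bar x_j\rangle=o(\zeta)$, and (G3) gives the bounds on $\langle p_i,p_j\rangle$ and $\|p_i-x_i\|$. Finally, $u$ is independent of $X$ and $W_O$. Thus $\langle x_i,u\rangle$ and $\langle p_i-x_i,u\rangle$ are conditionally centered Gaussians of variance $O(1/w)$. ∎

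*Proof of Theorem 1.4.* Normalize the tokens and run only the feed-forward sublayers. This takes $O(Lnd^2)$ operations.

Take $\eta=\gamma/4$ and $S=\emptyset$. Apply Lemmas 3.6 and 3.5 to two identical copies of the true run. By Lemma 3.3, every omitted sublayer moves each true token by $O(\sqrt\zeta)$.

Next apply the first claim of Lemma 3.4, with $\sigma=1$, to the true and computed states. It shows that a block turns an error $e$ into at most $\lambda e+O(\sqrt\zeta)$. The final error is $O(\lambda^Ln^{-\gamma/8})$, which is $o(1)$ for $c=\gamma/(16\log\lambda)$. ∎

## 4 From Constant Error to High Precision

Let $\mathcal A$ solve $\mathsf{RTC}(n,L)$, and assume $\lambda^{-L}\le n^{-10}$. Let $o_i$ be the first coordinate of row $i$ of the first Attention output.

Write $x_i=x_i^\perp+b_iu$ with $x_i^\perp$ orthogonal to $u$. The *core* of an input consists of $W$ and the vectors $x_i^\perp$. It determines $XW$, and hence every $o_i$. Given the core, the rest of the input consists of independent Gaussians: the numbers $b_i\sim N(0,1/w)$, the matrix $W_O$, and all later weights. A *completion* of a core is a fresh sample of these.

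**Definition 4.1.** A core is *good* if, with probability at least $4/5$, its completion is regular and $\mathcal A$ succeeds on it.

By Lemma 3.6 and Markov's inequality, a random core is good with probability at least $0.995-o(1)$. We call the values $(o_i)_{i\notin S}$ the *advice* for a core.

**Lemma 4.2** (Measurement). Given a good core, a set $S$ with $|S|\le n^{1-\eta}$, and the advice, we can compute every $o_i$ to error $n^3\lambda^{-L}$. The procedure makes $O(L\log^2n)$ calls to $\mathcal A$ and succeeds with probability $1-o(1)$.

*Proof.* We maintain a number $\omega$ and estimates with $|\hat o_i-o_i|\le\omega$ for $i\in S$. A good core has a regular completion, so we can start with $\hat o_i=0$ and $\omega=\log n$. Each round sets

$$\tau=\frac{4\kappa\lambda^{-L}}{\alpha\omega}$$

and halves $\omega$. We stop when $\tau>n^{-2}$. This takes $O(L)$ rounds and leaves $\omega\le n^3\lambda^{-L}$.

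**Step 1: The Test.** Fix guesses with $|t_i-o_i|\le2\omega$ for $i\in S$ and $t_i=o_i$ for $i\notin S$. Draw a fresh completion. Form a second input by replacing each $b_i$ with $b_i-\alpha\tau t_i$ and adding $\tau u$ to the first row of $W_O$. Run $\mathcal A$ on both inputs. Token $i$ *passes* if its two reported outputs are within distance $0.7$.

The guesses are fixed before the completion is drawn. The second input is therefore a fixed translate of a completion. Measured in standard deviations, the translation has Euclidean length

$$O\big(\tau\sqrt{nw}\log n+\tau\sqrt{wd}\big)=o(1).$$

Its law is thus within total variation distance $o(1)$ of the law of a completion. With probability at least $3/5-o(1)$, the first input is regular and both calls succeed.

**Step 2: What the Test Detects.** Since $uW=0$, the two inputs have the same first Attention output. Consequently,

$$p_i'=p_i+r_iu,\qquad r_i=\alpha\tau(o_i-t_i)=4\kappa\lambda^{-L}\,\frac{o_i-t_i}{\omega}.$$

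Here $|r_i|\le8\kappa\lambda^{-L}$, and $r_i=0$ outside $S$. For a regular input,

$$\mathrm N(p_i')-\mathrm N(p_i)=r_i(u+e_i),\qquad \|e_i\|=O(\zeta).$$

We check the hypotheses of Lemma 3.5 for these two states. Their distances are $(1+o(1))|r_i|\le\lambda^{-L}\log n$. Unit vectors of distinct tokens have inner product at most $\zeta/10+o(\zeta)$ in absolute value. Each $z_i$ has inner product $O(\zeta/\log^2n)$ with all these unit vectors. Finally, $z_j=0$ for $j\notin S$. So the overlap is at most $\zeta$.

The later weights are independent of the two states. By Lemmas 3.5 and 2.2, with probability $1-o(1)$ the following hold for all $i$.

- If $|o_i-t_i|\le\omega/(800\kappa)$, the true outputs for token $i$ are within distance $0.01$.
- If $|o_i-t_i|\ge\omega/2$, they are at distance at least $1.39$.

When both calls succeed, reported and true distances differ by at most $2/3$. So, with probability at least $3/5-o(1)$, every token of the first kind passes and every token of the second kind fails. Repeat the test $\lceil\log^2n\rceil$ times with fresh completions, and take the majority for each token. The failure probability becomes $n^{-\omega(1)}$.

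**Step 3: Refining the Estimates.** For each integer $j$ with $|j|\le400\kappa$, test the guesses

$$t_i=\hat o_i+\frac{j\omega}{400\kappa}\qquad(i\in S).$$

For each token, some guess is within $\omega/(800\kappa)$ of $o_i$ and therefore passes. Every passing guess is within $\omega/2$ of $o_i$. Replace $\hat o_i$ with any passing guess. ∎

On a core that is not good, the procedure makes the same number of calls and may return anything.

## 5 Lower Bounds for Random Transformers

### 5.1 Extrapolating to a Chosen Input

We use the following noise-tolerant form of Berlekamp–Welch decoding.

**Lemma 5.1.** Let $f$ be a real polynomial of degree at most $D$, where $D\ge1$. Suppose we are given $\varepsilon$ and $y_1,\dots,y_{3D+1}$, with $|y_r-f(r)|\le\varepsilon$ for all but at most $D$ indices. For any $|x|\ge4D$, we can compute $f(x)$ in polynomial time to error $\varepsilon(C_0|x|/D)^D$, where $C_0$ is an absolute constant.

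*Proof.* Let $M=3D+1$. Among any $k+1$ distinct integers, the product of the distances from the $(j+1)$-st smallest to the others is at least $j!\,(k-j)!$. Hence, at a point within distance $T$ of all these nodes, their Lagrange weights have total absolute value at most

$$(2T)^k/k!. \tag{3}$$

For $T=M$, this is at most $e^{2M}$.

*Accept* an index $r_0$ if there are polynomials $E$ and $J$, of degrees at most $D$ and $2D$, such that

$$E(r_0)=1,\qquad |E(r)|\le e^{2M},\qquad |J(r)-y_rE(r)|\le e^{2M}\varepsilon\qquad(r\in[M]).$$

This is a linear program. Every correct index is accepted: take $E(r)=\prod_{b}(r-b)/(r_0-b)$, with $b$ ranging over the incorrect indices, and $J=fE$. The polynomial $E$ is a Lagrange basis polynomial, so (3) bounds it.

Conversely, suppose $r_0$ is accepted. Then $|J-fE|\le2e^{2M}\varepsilon$ at $2D+1$ correct indices. By (3), $|J(r_0)-f(r_0)|\le2e^{4M}\varepsilon$, and so $|y_{r_0}-f(r_0)|\le3e^{4M}\varepsilon$.

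Interpolate through any $D+1$ accepted indices and apply (3) with $T=2|x|$. ∎

A choice of *targets* consists of a set of columns of $XW$, together with a prescribed number in $[-n,n]$ for each token and each chosen column. Targets are fixed independently of $X$ and $W$. Let $Y$ be $XW$ with the chosen columns overwritten by their targets. With $W^\dagger=(W^\top W)^{-1}W^\top$, define

$$X(\theta)=X+\theta\,(Y-XW)W^\dagger.$$

Then $X(\theta)W=(1-\theta)XW+\theta Y$. Row $i$ of $X(\theta)$ depends only on $W$, on $x_i$, and on the targets of token $i$.

Let $s_{ij}(\theta)$ and $v_j(\theta)$ be the scores and the first value coordinates for $X(\theta)$. Put

$$F_i(\theta)=\sum_jv_j(\theta)\,e^{s_{ij}(\theta)},\qquad Z_i(\theta)=\sum_je^{s_{ij}(\theta)}.$$

Both are entire functions of $\theta$, and $o_i=F_i/Z_i$.

Fix a token $j_0\notin S$. Let $X^*(\theta)$ be $X(\theta)$ with $v_{j_0}$ increased by $1/n$, by adding $1/n$ times the appropriate row of $W^\dagger$ to token $j_0$. As in the de-normalization lemma of [GHSXY25], this single key will reveal the softmax denominators.

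**Lemma 5.2.** Let $1\le D\le n^{o(1)}$ and $R\ge2$. Suppose that, with probability $1-o(1)$, we have $|F_i(\theta)|\le U$ for all $i\in S$ and all complex $|\theta|\le R$. Suppose we are given the advice for $X(r/n^4)$ and $X^*(r/n^4)$, for $r\in[3D+1]$.

Then, with $n^{o(1)}$ calls to $\mathcal A$, we can compute all $F_i(1)$, $i\in S$, to error

$$U(C_1/R)^D+n^{12D}\lambda^{-L},$$

where $C_1\ge1$ is an absolute constant. The success probability is at least $0.96$ over $X$, $W$ and our coins.

*Proof.* **Step 1: Most Cores Are Good.** With probability $1-o(1)$, the singular values of the $4d\times3d$ matrix $W$ are within $\sqrt3/2+o(1)$ of $1$ [DS01]. In particular, they lie in $[0.1,2]$.

Condition on such a $W$. Row $i$ of $X(\theta)$ has the form $x_i(I-\theta A)+\theta c_i$. Here $A$ is a fixed matrix of operator norm $O(1)$, and $c_i$ is a fixed vector of Euclidean length $O(n\sqrt d)$. For small $\theta$, the relative entropy of $X(\theta)$ with respect to $X$ is therefore $O(\theta^2n^3d)$. This is $o(1)$ for $0\le\theta\le n^{-3}$.

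The extra shift in $X^*(\theta)$ has length $O(1/n)$. By Pinsker's inequality, each of our cores is good with probability at least $0.995-o(1)$.

**Step 2: Removing the Normalization.** Fix $\theta=r/n^4$ and apply Lemma 4.2 to both cores. With probability at least $0.99-o(1)$, both are good and both measurements succeed. Their exact values satisfy

$$o_i^*-o_i=\frac{e^{s_{ij_0}(\theta)}}{nZ_i(\theta)}.$$

For a good core, this difference is at least $n^{-2-o(1)}$, while $Z_i(\theta)\le n^{1+o(1)}$ and $|o_i|\le\log n$. We compute $s_{ij_0}(\theta)$ directly and solve for $Z_i(\theta)$. This gives $F_i(\theta)=o_iZ_i(\theta)$ to error $n^7\lambda^{-L}$.

By Markov's inequality, more than $D$ of the $3D+1$ nodes fail with probability at most $0.03+o(1)$.

**Step 3: Extrapolation.** By Cauchy's estimate, the degree-$D$ Taylor polynomial of $F_i$ has error at most $U(|\theta|/R)^D$ for $|\theta|\le1$. Regard it as a polynomial in $r=n^4\theta$. Apply Lemma 5.1 with $x=n^4$ and

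$$\varepsilon=U\Big(\frac{4D}{n^4R}\Big)^D+n^7\lambda^{-L}.$$

The total error at $\theta=1$ is at most $U(4C_0/R)^D+UR^{-D}+C_0^Dn^{4D+7}\lambda^{-L}$, which gives the stated bound. ∎

### 5.2 Sharing the Advice

We now prove Theorem 1.6. Take $C$ large enough that $\lambda^{-L}\le n^{-10}$, and set

$$\eta=\min(\gamma,\delta)/4,\qquad m=\lfloor n^{1-\eta}/2\rfloor.$$

In both problems there are $N=n^2$ queries and $N$ keys. Split each list into batches of size $m$, filling the last batch with dummy items.

A *trial* draws $W$, one Gaussian token for every item, and $n-2m$ Gaussian *padding* tokens, which include $j_0$. Padding and dummy tokens always have zero targets. For each query batch and each key batch, the two batches and the padding form a context of $n$ independent Gaussian tokens. We apply Lemma 5.2 to this context, with $S$ the union of the two batches.

We will use $n^{o(1)}$ choices of targets. In each, a token's targets do not depend on the batch with which its own batch is paired.

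For a padding token $i$, each of $F_i$ and $Z_i$ is a sum of three parts: one over the padding, one over the query batch, and one over the key batch. Compute these parts directly, once for every batch, node and choice of targets. Including the construction of all the tokens, this takes

$$Nnd\cdot n^{o(1)}\le N^{7/4}$$

time. The advice for any pair of batches can then be assembled in $n^{1+o(1)}$ time.

Writing an input for $\mathcal A$ takes $n^{1+\gamma+o(1)}\le n^{2-\delta}$ time. A whole trial therefore takes

$$N^{7/4}+(N/m)^2\,n^{2-\delta+o(1)}\le N^{2-\delta/4+o(1)}$$

time. We run $\lceil\log^2N\rceil$ independent trials. It remains to choose the targets.

### 5.3 Reduction from Orthogonal Vectors

*Proof of Theorem 1.6(1).* Let the dimension be $k\le L/C$. We use a standard block encoding; compare [CW19]. Split the coordinates into $t=O(1+k/\log n)$ blocks of at most $\lfloor(\log_2d)/16\rfloor$ bits.

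Introduce one coordinate for each block and each bit pattern on it. For a query $a$, let $\chi(a)$ indicate the pattern of $a$ in every block. For a key $b$, let $\xi(b)$ indicate the patterns that intersect $b$ in their block. These vectors have dimension $d_0\le d^{1/16+o(1)}$. Their dot product lies in $\{0,\dots,t\}$, and it is zero exactly when $a\cdot b=0$.

Choose the first $d_0$ query columns, the first $d_0$ key columns, and the first value column. For each $r\in[3t+1]$, use the following targets.

- The token for $a$ gets query target $\sqrt d\,\log(1+r/\sqrt d)\,\chi(a)$.
- The token for $b$ gets key target $\xi(b)$ and value target $1$.
- All other targets are zero.

Let $\tilde s_{ab}$ be the part of the score coming from the remaining columns. It does not depend on $r$ or $\theta$, and it is $O(\sqrt{\log n})$ by (G1). Then

$$F_a(1)=\sum_{b\text{ in the key batch}}e^{\tilde s_{ab}}\,\big(1+r/\sqrt d\big)^{\chi(a)\cdot\xi(b)}. \tag{4}$$

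This is a polynomial in $r$ of degree at most $t$. At $r=-\sqrt d$, it equals zero if the batch has no vector orthogonal to $a$. Otherwise it is at least $n^{-o(1)}$.

Take $R=d^{1/8}$. All targets are at most $4t=n^{o(1)}$. For $|\theta|\le R$, the chosen columns therefore contribute at most $d_0R^2n^{o(1)}/\sqrt d\le1$ to any score. So we may take $U=n^2$.

Let $D=\lceil45t/\gamma\rceil$. Then $U(C_1/R)^D\le n^{-t-2}$. Since $t\log n=O(L/C)$, a large enough $C$ also ensures $n^{12D}\lambda^{-L}\le n^{-t-2}$. Thus, for each $r$, Lemma 5.2 evaluates (4) to error $2n^{-t-2}$ with probability at least $0.96$.

By Markov's inequality, with probability at least $0.88$ at most $t$ of these evaluations fail. Lemma 5.1 then gives the value at $-\sqrt d$ to error

$$2n^{-t-2}(C_0\sqrt d)^t\le2n^{-2}.$$

Comparing it with $1/n$ decides whether $a$ has an orthogonal partner in the batch. Taking majorities over the trials makes all these decisions correct with probability $1-o(1)$. ∎

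*Proof of Theorem 1.5.* We may assume $\delta\le1/2$. Let $c$ be given by Hypothesis 2.1 for $\delta/5$, and pad an $\mathsf{OV}$ instance so that its size is a square $N=n^2$. If $L$ is a sufficiently large multiple of $\log n$, Theorem 1.6(1) covers dimension $c\log N$. An $O(n^{2-\delta})$-time algorithm for $\mathsf{RTC}(n,L)$ would then solve the instance in $O(N^{2-\delta/5})$ time, a contradiction. ∎

### 5.4 Reduction from Worst-Case Attention

*Proof of Theorem 1.6(2).* Let $Q',K',V'\in[-B,B]^{N\times k}$ be the instance. The hypothesis implies $k,B\le n^{o(1)}$.

Choose all query columns, all key columns, and the first value column. Give query token $i$ the query target $d^{1/4}Q_i'$, and give key token $j$ the key target $d^{1/4}K_j'$, both padded with zeros. Give key token $j$ the value target $y_j$, where $y$ ranges over the $k$ columns of $V'$ and the all-ones vector. All other targets are zero. Then

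$$F_i(1)=\sum_{j\text{ in the key batch}}y_j\,e^{Q_i'\cdot K_j'}.$$

Take the constant radius $R=2C_1$. For $|\theta|\le R$, a score has three kinds of terms. The term between original coordinates is $O(\sqrt{\log n})$ by (G1). The cross terms are $O(kB\log n/d^{1/4})=o(1)$. The term between targets is $O(kB^2)$. So we may take $U=\exp(O(kB^2+\log n))$.

Let $D$ be a sufficiently large constant multiple of $kB^2+\log(N/\varepsilon)$, rounded up. Then $D\log n=O(L/C)$. For $C$ large enough, the error in Lemma 5.2 is at most $\varepsilon e^{-kB^2}/(8BN)$.

The values $F_i(1)$ are the same in every trial, so taking medians makes all the estimates this accurate with probability $1-o(1)$. Sum them over the key batches. Every numerator and denominator of $\mathrm{Attention}(Q',K',V')$ is now known to error $\varepsilon e^{-kB^2}/(8B)$. Each denominator is at least $e^{-kB^2}$, and each quotient has magnitude at most $B$. Dividing gives error at most $\varepsilon$. ∎

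## 6 Conclusion

For the random Transformers studied here, and under the $\mathsf{OV}$ Hypothesis, constant-error approximation changes from easy to quadratically hard at depth $\Theta(\log n)$. Three questions remain open.

First, does the lower bound hold for constant mean squared error over the tokens? Our procedure needs every token, because an uncorrected guess eventually disturbs the others. Second, can the direction $u$ be dispensed with? That would cover first layers whose heads read the entire residual stream. Third, what happens for pre-normalization networks, or when condition (1) fails? Our amplification argument does not apply there, and constant-error approximation may be easier.
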